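# The Optimal Utility of Fair Representations for Continuous Sensitive Attributes and the Cost of Averaging Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair Representation Learning (FRL) releases one representation on which every downstream prediction is fair. For a continuous sensitive attribute, fairness is often enforced by averaging, over the attribute, a divergence between the conditional and marginal distributions of the representation. The Expectation of Integral Probability Metrics (EIPM) of Kong, Kim and Kim has this form, and so does mutual information. We determine, in the minimax sense, how useful a fair representation can be and whether such measures allow the optimum. Suppose that the conditional density of a $d$-dimensional attribute is $\beta$-Hölder and that every prediction head must have demographic parity gap at most $\delta$. The best attribute-blind representation keeps, on all tasks at once, a fraction of order $\delta^{d/(2\beta+2d)}$ of the advantage of the best $\delta$-fair predictor. Under an EIPM constraint the optimal fraction is the *square* of this, and no other averaged divergence does better. Maximal correlation attains the optimal order, as does EIPM with a kernel chosen adversarially outside the expectation. When $T$ tasks are known in advance, EIPM is rate optimal if and only if $T=O(\log(1/\delta))$.

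## 1 Introduction

Group fairness asks that the decisions of a model depend little on a sensitive attribute. FRL enforces this once for all later users [2], [3], [4]. An encoder turns the input into a representation, and every prediction head built on it inherits a fairness guarantee. The approach is attractive to the extent that one representation can serve many tasks.

Attributes such as age and income are continuous. For these, Kong, Kim and Kim [1] introduced EIPM, proved that it bounds the Generalized Demographic Parity (GDP) gap of prediction heads, and showed how to estimate it. They left open whether an integral probability metric is optimal for FRL. As alternatives they named the Kullback–Leibler (KL) and Jensen–Shannon (JS) divergences and mutual information (MI).

The aim of this paper is to settle that question. Since all these measures guarantee fairness, we compare them by the utility they permit. We call the *retention* of a representation the fraction of predictive advantage that it keeps on its worst task, relative to a fair predictor designed for that task alone. For a scalar attribute with a twice differentiable density, as in [1], the optimal worst-case retention has the following order.

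| Constraint on the representation | Against exactly fair predictors | Against $\delta$-fair predictors |
|---|---|---|
| Every head has GDP gap $\le\delta$ | $\delta^{1/6}$ | $\delta^{1/6}$ |
| Maximal correlation $\le\delta$ | $\delta^{1/6}$ | $\delta^{1/6}$ |
| EIPM, MI, or the best averaged divergence certifying gap $\le\delta$ | $\delta^{1/5}$ | $\delta^{1/3}$ |

The difference has a simple cause. An averaged divergence may use a different discriminator at each value of the attribute, whereas a user must apply one head to everyone. For a binary attribute these are the same. For a continuous attribute, the average adds up leaks that no single head can exploit together.

The main technical difficulty is to attain the rates. A continuous attribute imposes infinitely many constraints, and the encoder sees neither the attribute nor the task. We construct a channel that removes $K$ chosen directions exactly and contracts *every* direction by a factor of order $K^{-1/2}$, while transmitting the rest of each task at that same order. The uniform contraction suppresses the infinitely many constraints that are not enforced.

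The contributions are as follows.

- We find the optimal retention for every smoothness, dimension, fairness level and benchmark level, up to constants (Theorem 4).
- We prove that all averaged divergences fall short of it at equal fairness levels, and that EIPM and MI are optimal among them (Theorems 4 and 6).
- We identify the number of tasks at which this loss begins (Theorem 5).
- We give an optimal encoder (Theorems 2 and 3) and a modification of EIPM that admits it (Proposition 1).

## 2 Preliminary

### 2.1 Notation

All spaces are standard Borel. The input is $X\in\mathcal X$ and the sensitive attribute is $S$. A *task* is an integrable real variable $Y$. An *encoder* is a Markov kernel that produces a representation $Z$ from $X$, so that $Z$ is independent of $(S,Y)$ given $X$. Deterministic encoders are a special case. A *predictor* $g(X)$ and a *head* $f(Z)$ are measurable functions with values in $[-1,1]$, read as the mean of a randomized $\pm1$ decision.

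We write $\mu(\varphi)=\int\varphi\,d\mu$ and $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the norm of $L^2(\mathbb P_S)$. Positive constants $c,C$ may change from line to line. They are universal in Section 3. In Section 4 they, and the constants in $\asymp$, depend only on the parameters of Assumption 1.

### 2.2 Fair prediction models

**Fairness measures.** The GDP gap [5] of a predictor or head $g$ is
$$\Delta\mathrm{GDP}(g)=\mathbb E\,\big|\mathbb E[g\mid S]-\mathbb E g\big|.$$

**Utility.** We measure utility by $\operatorname{Cov}(g,Y)$. If $Y=\pm1$ and $\mathbb P(Y=1)=\pi$, this equals $8\pi(1-\pi)$ times the excess of the balanced accuracy over $1/2$. The advantages of a representation and of the best $\varepsilon$-fair predictor are
$$\mathrm{Adv}(Z;Y)=\sup_f\operatorname{Cov}(f(Z),Y)=\mathbb E\,\big|\mathbb E[Y\mid Z]-\mathbb EY\big|,$$
$$\mathrm{Adv}_\varepsilon(Y)=\sup\{\operatorname{Cov}(g(X),Y):\Delta\mathrm{GDP}(g)\le\varepsilon\}.$$

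### 2.3 Fair representation learning

FRL seeks to control the gap of the worst head,
$$\mathrm{WGDP}(Z;S)=\sup_f\Delta\mathrm{GDP}(f).$$
For a set $\mathcal V$ of discriminators, [1] defines
$$\mathrm{EIPM}_{\mathcal V}(Z;S)=\mathbb E\sup_{v\in\mathcal V}\big|\mathbb E[v(Z)\mid S]-\mathbb Ev(Z)\big|,$$
which bounds the gap of each head in $\mathcal V$. We drop the subscript when $\mathcal V$ consists of all heads. Let $\mathrm{HGR}(Z;S)$ be the Hirschfeld–Gebelein–Rényi maximal correlation, used for fairness in [6], [7]. Let $\chi^2(Z;S)$ be the $\chi^2$-divergence of $\mathbb P_{Z,S}$ from $\mathbb P_Z\otimes\mathbb P_S$. The Cauchy–Schwarz, Pinsker and Jensen inequalities give
$$\mathrm{WGDP}\le\mathrm{HGR},\qquad \mathrm{WGDP}\le\mathrm{EIPM}\le\sqrt{2\,\mathrm{MI}}\le\sqrt{2\chi^2}.\tag{1}$$

**Binary sensitive attribute case.** Here $\mathrm{WGDP}=\mathrm{EIPM}$, so total variation is the exact criterion [3], [4]. The utility lost by using a representation was named the cost of mistrust in [4]. Trade-offs for a single task appear in [8], and guarantees and obstructions for unknown tasks in [9], [10]. The structure of perfectly private signals, and the existence of one that is best for every task, are studied in [11], [12].

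**Continuous sensitive attribute case.** Up to constants, WGDP and EIPM are the $\alpha$- and $\beta$-mixing coefficients of $(Z,S)$. It is classical that these are not equivalent [14]. That fact alone implies no loss of utility, because the designer may switch to a different representation. Our upper bounds on utility hold over all encoders. We know of no earlier sharp bound on task-agnostic utility for smooth continuous attributes.

## 3 A fair encoder for continuous sensitive attributes

Section 3.1 defines the objects to be compared, and Section 3.2 modifies EIPM. Sections 3.3 and 3.4 construct the encoder. No smoothness is used in this section, and $S$ may be multivariate or of mixed type. All proofs are in Appendix A.

### 3.1 Averaged certificates and retention

**Definition 1.** An *averaged certificate* consists of a threshold $t\in[0,\infty)$ and a measurable function $D(Q,Q')\in[0,\infty]$ of two distributions, with $D(Q,Q)=0$. It accepts $Z$ if
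$$\mathbb E_S\,D(\mathbb P_{Z\mid S},\mathbb P_Z)\le t.$$
It is *$\delta$-sound* on a class of laws of $(X,S)$ if, for every law in the class and every encoder, acceptance implies $\mathrm{WGDP}(Z;S)\le\delta$.

Examples are $\mathrm{EIPM}\le\delta$, an averaged KL divergence (that is, MI) of at most $\delta^2/2$, and an averaged JS divergence of at most $\delta^2/8$. We do not require $D$ to be convex or to satisfy a data processing inequality.

**Definition 2.** The *retention* $\rho_\varepsilon(Z)$ is the largest $\rho\in[0,1]$ such that $\mathrm{Adv}(Z;Y)\ge\rho\,\mathrm{Adv}_\varepsilon(Y)$ for every task $Y$.

### 3.2 A choice of the fairness measure

The algorithm of [1] uses the unit ball $\mathcal V_\kappa$ of the reproducing kernel Hilbert space of a fixed kernel $\kappa$. Suppose instead that one kernel is chosen adversarially, as in [19], and is shared by all values of $S$. Grothendieck's inequality, used as in [18], shows that the result is equivalent to the target.

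**Proposition 1.** *Let $\kappa$ range over the kernels $\langle\Phi(z),\Phi(z')\rangle$, where $\Phi$ is a measurable map into the unit ball of a Euclidean space of any dimension. Then*
$$\mathrm{WGDP}(Z;S)\le\sup_\kappa\mathrm{EIPM}_{\mathcal V_\kappa}(Z;S)\le1.79\,\mathrm{WGDP}(Z;S).$$

### 3.3 A channel with uniform contraction

**Theorem 2 (Removal, contraction and transmission).** *Let $X\sim P$, and let $V\subset L^1(P)$ be a subspace of dimension at most $K$ that contains the constants. There is an encoder with the following three properties.*

1. *$\mathbb E[v(X)\mid Z]=P(v)$ almost surely, for every $v\in V$.*
2. *$\operatorname{Var}(\mathbb E[\varphi(X)\mid Z])\le\frac CK\operatorname{Var}(\varphi(X))$ for every $\varphi\in L^2(P)$.*
3. *$\mathbb E\,|\mathbb E[\eta(X)\mid Z]-P(\eta)|\ge\frac c{\sqrt K}\inf_{v\in V}P|\eta-v|$ for every $\eta\in L^1(P)$.*

The essential point is that properties 2 and 3 hold at the same scale. Without property 2, the part of $S$ that $V$ does not capture could leak $\sqrt K$ times more strongly, and the exponents of Section 4 would not follow.

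The construction perturbs the distribution of $X$ by $O(K)$ random atoms, selected by a martingale that keeps two convex bodies from collapsing. The use of two barriers comes from spectral sparsification [16] and its randomized form [17]. The use of volumes of Minkowski differences to sparsify in $\ell_1$ is due to Reis and Rothvoss [15]. We need an unbiased sparsifier with a covariance bound, which we prove as Lemma 8.

### 3.4 The encoder

Suppose that $\chi^2(X;S)<\infty$, and define
$$u(x)=\frac{d\mathbb P_{S\mid X=x}}{d\mathbb P_S}-1\in L^2(\mathbb P_S).$$
Then $\mathbb E[g(X)u(X)]$ is the function $s\mapsto\mathbb E[g\mid S=s]-\mathbb Eg$. The encoder is built from a finite-rank approximation of $u$ and a slack parameter $\tau$.

**Theorem 3 (Fairness and utility of the encoder).** *Let $\tilde u(X)$ be centered and square integrable, with values in a subspace of $L^2(\mathbb P_S)$ of dimension at most $K$. Let $\Pi$ be the orthogonal projection onto that subspace, and let $\tau>0$. There is an encoder, constructed from $\mathbb P_X$, $\tilde u$ and $\tau$, such that*
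$$\operatorname{Var}(\mathbb E[w(S)\mid Z])\le\frac CK\Big(\tau^2\|\Pi w\|^2+\mathbb E\langle u(X)-\tilde u(X),w\rangle^2\Big)\tag{2}$$
*for all $w\in L^2(\mathbb P_S)$, and*
$$\mathrm{Adv}(Z;Y)\ge\frac c{\sqrt K}\operatorname{Cov}(g(X),Y)\tag{3}$$
*for all tasks $Y$ and all predictors $g$ with $\|\mathbb E[g(X)\tilde u(X)]\|\le\tau$.*

Let $\lambda_1^2\ge\lambda_2^2\ge\cdots$ be the eigenvalues of $\mathbb E[u(X)\otimes u(X)]$, known as the principal inertia components [13]. Let $u_K$ be the projection of $u$ onto the first $K$ eigenvectors. Take $\tilde u=u_K$ and $\tau\ge\lambda_{K+1}$. Maximizing (2) over unit vectors, and summing it over an orthonormal basis, gives respectively
$$\mathrm{HGR}(Z;S)\le\frac{C\tau}{\sqrt K},\qquad\chi^2(Z;S)\le C\Big(\tau^2+\frac1K\sum_{j>K}\lambda_j^2\Big).\tag{4}$$

## 4 Theoretical analysis

Fix $d\ge1$, $\beta>0$ and $L\ge2$, and put $b=\beta/d$.

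**Assumption 1.** The attribute takes values in $[0,1]^d$ and has a density $p\ge1/L$. For every $x$, the conditional density $p(\cdot\mid x)$ has $\beta$-Hölder norm at most $L$.

Let $\mathcal P$ be the class of such laws, over all input spaces. No smoothness in $x$ is assumed. The case $d=1$, $\beta=2$ is a uniform version of the assumptions in [1]. From now on, soundness is required only on $\mathcal P$.

### 4.1 Optimal retention over all tasks

For a fairness measure $\mathrm M$, define
$$\rho_{\mathrm M}(\delta,\varepsilon)=\inf_{\mathbb P\in\mathcal P}\ \sup\{\rho_\varepsilon(Z):\mathrm M(Z;S)\le\delta\}.$$
The same definition applies to the representations accepted by a certificate. The next theorem is our main result.

**Theorem 4 (Optimal retention).** *Let $0<\delta\le1$ and $0\le\varepsilon\le1$.*

1. *We have*
$$\rho_{\mathrm{WGDP}}(\delta,\varepsilon)\asymp\rho_{\mathrm{HGR}}(\delta,\varepsilon)\asymp\min\Big\{\delta^{\frac1{2b+2}},\ \delta\,\varepsilon^{-\frac{2b+1}{2b+2}}\Big\}.$$
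2. *We have*
$$\rho_{\mathrm{EIPM}}(\delta,\varepsilon)\asymp\min\Big\{\delta^{\frac1{2b+1}},\ \delta\,\varepsilon^{-\frac b{b+1}}\Big\}.$$
*The constraint $\mathrm{MI}\le\delta^2/2$ gives the same order. The upper bound holds for every $\delta$-sound averaged certificate.*

*In particular,*
$$\rho_{\mathrm{WGDP}}(\delta,\delta)\asymp\delta^{\frac d{2\beta+2d}},\qquad\rho_{\mathrm{EIPM}}(\delta,\delta)\asymp\rho_{\mathrm{WGDP}}(\delta,\delta)^2.$$

For $\varepsilon=0$, the second entry of each minimum is $+\infty$. Thus changing the divergence or its threshold cannot remove the loss. By Proposition 1, maximizing over the kernel outside the expectation does remove it.

**Remark 1.** Restricting the heads does not help. Suppose that a certificate is sound only for heads in a class $\mathcal V$, as $\mathrm{EIPM}_{\mathcal V}\le\delta$ is, and that advantage is computed with those heads. The bound $C\delta\varepsilon^{-b/(b+1)}$ still holds, with the same proof. This covers the fixed kernel used in [1].

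**Remark 2.** The conditional density need not be known exactly. If $\tilde u$ is as in Theorem 3 and $\mathbb E\|\tilde u(X)-u_K(X)\|^2\le\tau^2$, then using slack $2\tau$ changes (3) and (4) only by constants. For $d=1$, $\beta=2$ and $\varepsilon=\delta$, an error of order $\delta^{5/6}$ therefore suffices for part 1. This error is larger than the fairness level being guaranteed.

### 4.2 The number of tasks at which the loss begins

Suppose now that the designer is given $T$ tasks in advance. Define $\rho^{(T)}_{\mathrm M}(\delta)$ like $\rho_{\mathrm M}(\delta,\delta)$, with retention required only on these tasks and with the infimum also taken over them.

**Theorem 5 (Logarithmic threshold).** *Let $0<\delta\le1$ and $K_\delta=\delta^{-1/(b+1)}$.*

1. *$\rho^{(T)}_{\mathrm{EIPM}}(\delta)\asymp1/\min\{T,K_\delta\}$, and the upper bound holds for every $\delta$-sound averaged certificate.*
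2. *We have*
$$c\max\Big\{\frac1T,\frac1{\sqrt{T\log(8T/\delta)}},\frac1{\sqrt{K_\delta}}\Big\}\le\rho^{(T)}_{\mathrm{WGDP}}(\delta)\le C\min\Big\{\frac1{\sqrt{\min\{T,K_\delta\}}},\frac1{\min\{T,\log(2/\delta)\}}\Big\}.$$

*Consequently, as $\delta\to0$ with $T=T(\delta)$, the ratio $\rho^{(T)}_{\mathrm{EIPM}}/\rho^{(T)}_{\mathrm{WGDP}}$ stays bounded away from zero if and only if $T=O(\log(1/\delta))$.*

So EIPM is rate optimal for one supervised task, which is the setting of the experiments in [1]. Its cost appears when the representation is reused.

### 4.3 The cost for a representation that is already fair

The loss also occurs when a fair representation with perfect accuracy is available.

**Theorem 6 (Cost of certification).** *Let $0<\delta\le1$.*

1. *For every law in $\mathcal P$ and every $Z$ with $\mathrm{WGDP}(Z;S)\le\delta$, there is a representation $Z'$ with $\mathrm{EIPM}(Z';S)\le\delta$ and*
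$$\mathrm{Adv}(Z';Y)\ge c\,\delta^{1/(2b+1)}\mathrm{Adv}(Z;Y)\quad\text{for all }Y.$$
2. *This factor is optimal. There is a law in $\mathcal P$ with $\mathrm{HGR}(X;S)\le\delta$, and there are $k\asymp\delta^{-2/(2b+1)}$ balanced binary tasks that are functions of $X$, with the following property. Every representation accepted by a $\delta$-sound averaged certificate has best accuracy at most $\frac12+C\delta^{1/(2b+1)}$ on at least $15k/16$ of these tasks.*

In part 2, the raw input is fair for every head and solves every task without error. An averaged certificate nevertheless forces most predictions close to chance.

## 5 Discussion

For a continuous attribute, the choice among sound averaged divergences cannot improve on the worst-case rate of EIPM. The rate does improve when the adversary must use one head, or one kernel, for all values of the attribute.

The results are worst-case statements at the population level. The optimal encoder is randomized and uses $\mathbb P_X$, and we do not claim that it can be computed efficiently. Estimating WGDP from data requires restrictions on the encoder even for binary attributes [20], and the same applies to the measure in Proposition 1. Our utility corresponds to balanced accuracy. For an unbalanced label it need not give a gain over the majority rule.

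Two questions remain. The threshold in Theorem 5 is sharp, but for intermediate $T$ the bounds in its second part differ by up to a factor of order $\sqrt{\log(2/\delta)}$. It is also open whether a practical training algorithm attains the rates of Theorem 4.

## Appendix A: Proof for main theorems

### A.1 Additional notations and technical lemmas

For a uniform sign vector $\sigma$, Khintchine's inequality states that $|x|/\sqrt2\le\mathbb E|\langle\sigma,x\rangle|\le|x|$. For convex sets, put $U\ominus M=\{z:z+M\subset U\}$. For a convex body $U\subset\mathbb R^r$, let
$$\alpha_U(z)=\frac{2|z|\operatorname{vol}_{r-1}(\text{projection of }U\text{ onto }z^\perp)}{\operatorname{vol}(U)},\qquad\alpha_U(0)=0.$$

To *attenuate* an encoder by $\theta\in[0,1]$ is to feed it $X$ with probability $\theta$ and an independent copy of $X$ otherwise. The joint law of $(Z,X)$ becomes $\theta\mathbb P_{Z,X}+(1-\theta)\mathbb P_Z\otimes\mathbb P_X$. Hence Adv, HGR, EIPM and $\sqrt{\chi^2}$ are all multiplied by $\theta$.

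**Lemma 7.** *If $M=\sum_i[-z_i,z_i]$ and $A=\sum_i\alpha_U(z_i)$, then*
$$\operatorname{vol}(U+M)\ge(1+A)\operatorname{vol}(U),\qquad\operatorname{vol}(U\ominus M)\ge(1-A)\operatorname{vol}(U).$$

*Proof.* Adding $[-z,z]$ lengthens each chord parallel to $z$ by $2|z|$. Subtracting it shortens each such chord by at most $2|z|$. Apply Fubini's theorem to one segment at a time. Projections only grow under addition and only shrink under subtraction. ∎

**Lemma 8.** *Let $P$ have full support on a finite set, and let $V$ be a space of functions of dimension $r$, with $1\le r\le K$. For $N=2432K$ there is a random measure $\mu=\sum_{i\le N}w_i\delta_{x_i}$, with $w_i\ge0$ and finitely many outcomes, such that:*

*(a) $\mathbb E\mu=\bar tP$ for some $\bar t\in[2,4]$;*

*(b) if $P(\varphi)=0$, then $\mathbb E\,\mu(\varphi)^2=\mathbb E\sum_iw_i^2\varphi(x_i)^2\le P(\varphi^2)/K$;*

*(c) always, $\mu|v|\le9P|v|$ for all $v\in V$;*

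*(d) with probability at least $1/2$, $\mu|v|\ge P|v|$ for all $v\in V$.*

*Proof.* Let $\mathbf v(x)\in\mathbb R^r$ list a basis of $V$. Put $I_x=[-\mathbf v(x),\mathbf v(x)]$ and $G=\sum_xP(x)I_x$. The convex body $G$ has support function $\lambda\mapsto P|\langle\lambda,\mathbf v\rangle|$.

Start from $U=W=G$ and $t=0$, and repeat the following step $N$ times. Put
$$\alpha(x)=\alpha_U(\mathbf v(x)),\quad\alpha'(x)=\alpha_W(\mathbf v(x)),\quad\ell=\alpha+\alpha'+K,\quad h=\min\Big\{\frac1{64P(\ell)},\,4-t\Big\}.$$
Draw $x$ with probability $P(x)\ell(x)/P(\ell)$, and give it weight $w=hP(\ell)/\ell(x)$. Conditionally on the past,
$$\mathbb E[w\varphi(x)]=hP(\varphi)\ \text{ for all }\varphi,\qquad w\,\ell(x)\le1/64.\tag{A.1}$$
Replace $t$ by $t+h$, and replace the two bodies by
$$U^+=\tfrac12(U+4hG)+\tfrac12(U\ominus2wI_x),\qquad W^+=\tfrac12(W+2wI_x)+\tfrac12(W\ominus hG).$$
By Lemma 7, both differences have positive volume. So $U$ and $W$ remain symmetric convex bodies, and they contain $0$.

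We have $U^++wI_x\subset U+2hG$ and $W^++\frac h2G\subset W+wI_x$. Let $H$ be the sum of the segments $w_iI_{x_i}$ drawn so far. By induction,
$$U+H\subset(1+2t)G,\qquad W+\tfrac t2G\subset G+H.\tag{A.2}$$
Hence $H\subset9G$, $U\subset9G$ and $W\subset10G$. The first inclusion is (c). If the final time is $t=4$, then $2G\subset G+H$, and comparing support functions gives the inequality in (d).

Let $\Psi=\log\operatorname{vol}(U)+\log\operatorname{vol}(W)$. The Brunn–Minkowski inequality says that log-volume is concave under Minkowski averages. With Lemma 7, it shows that one step increases $\Psi$ by at least
$$\tfrac12\big[\log(1+4hP(\alpha))+\log(1-2w\alpha(x))+\log(1+2w\alpha'(x))+\log(1-hP(\alpha'))\big].$$
For $0\le z\le1/16$ we have $\log(1+z)\ge0.9z$ and $\log(1-z)\ge-1.1z$. By (A.1), the conditional mean increase is at least
$$0.7\,hP(\alpha)+0.35\,hP(\alpha')\ge hP(\alpha+\alpha')/3.$$
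The total increase of $\Psi$ is at most $r\log90\le5K$. Summing over the steps gives
$$\mathbb E\sum hP(\ell)\le15K+4K.$$
If the final time is below $4$, every step has $hP(\ell)=1/64$, and the sum equals $N/64=38K$. This event therefore has probability at most $1/2$, which proves (d).

By (A.1), (a) holds with $\bar t$ equal to the expected final time. For centered $\varphi$, the terms $w_i\varphi(x_i)$ are martingale differences. Since $w_i\le1/(64K)$, their second moments sum to at most $4P(\varphi^2)/(64K)$. This proves (b). ∎

**Lemma 9.** *Under Assumption 1, for every integer $K\ge1$:*

*(a) $\sum_{j>K}\lambda_j^2\le CK^{-2b}$ and $\lambda_{K+1}\le CK^{-b-1/2}$;*

*(b) $\Delta\mathrm{GDP}(g)\le K^{-b-1}$ implies $\|\mathbb E[g(X)u(X)]\|\le CK^{-b-1/2}$;*

*(c) every representation satisfies $\mathrm{EIPM}\le C(\sqrt K\,\mathrm{WGDP}+K^{-b})$.*

*Proof.* Put $\omega_x=p(\cdot\mid x)-p$, so that $u(x)=\omega_x/p$. Divide $[0,1]^d$ into $m^d$ equal cubes. By Taylor's theorem, a function of Hölder norm at most $2L$ is uniformly within $Cm^{-\beta}$ of a piecewise polynomial of degree less than $\beta$.

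(a) Every $u(x)$ is within $Cm^{-\beta}$ of one fixed subspace of dimension $n\le Cm^d$. Hence $\sum_{j>n}\lambda_j^2\le Cm^{-2\beta}$. Together with $\sum_j\lambda_j^2\le C$, this gives the first claim. The second follows from $\frac K2\lambda_{K+1}^2\le\sum_{j>K/2}\lambda_j^2$.

(b) Take $m=\lceil K^{1/d}\rceil$. The function $\omega=\mathbb E[g(X)\omega_X]$ has Hölder norm at most $2L$, and $\int|\omega|=\Delta\mathrm{GDP}(g)$. Equivalence of norms for polynomials, applied on each cube, gives
$$\sup|\omega|\le C\Big(m^d\!\int|\omega|+m^{-\beta}\Big)\le CK^{-b}.$$
Therefore $\|\mathbb E[g(X)u(X)]\|^2=\int\omega^2/p\le CK^{-2b-1}$.

(c) This is a smooth analogue of a comparison in [14]. Keep the same $m$, and let $\omega_Z=\mathbb E[\omega_X\mid Z]$. Then
$$\mathrm{EIPM}=\mathbb E\int|\omega_Z|,\qquad\mathrm{WGDP}=\sup_{|e|\le1}\mathbb E\Big|\int e\,\omega_Z\Big|.$$
Let $e_1,\dots,e_n$, with $n\le CK$, be the monomials of degree less than $\beta$, rescaled to each cube and set to zero outside it. Equivalence of norms, followed by the Cauchy–Schwarz and Khintchine inequalities, gives
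$$\int|\omega_Z|\le C\sum_l\Big|\int e_l\omega_Z\Big|+Cm^{-\beta}\le C\sqrt K\,\mathbb E_\sigma\Big|\int\sum_l\sigma_le_l\,\omega_Z\Big|+CK^{-b}.$$
Take expectations and use $|\sum_l\sigma_le_l|\le C$. ∎

**Lemma 10.** *There is a universal $C_0$ with the following property. If $k\ge C_0n$, there are $A_1,\dots,A_k\in\{\pm1\}^n$ such that every $x\in\mathbb R^n$ satisfies $|\langle A_i,x\rangle|\ge|x|/2$ for at least $k/8$ indices $i$.*

*Proof.* Draw the $A_i$ independently and uniformly. By the Paley–Zygmund inequality, each event $\{|\langle A_i,x\rangle|\ge|x|/2\}$ has probability at least $3/16$. These events are unions of two halfspaces, so their VC dimension is $O(n)$. For a class of VC dimension $v$, the expected uniform deviation of empirical frequencies is at most $C\sqrt{v/k}$ [21]. This is below $1/16$ when $C_0$ is large. ∎

The upper bounds on utility use the standard bump construction. Fix a smooth $\psi\ne0$ supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$. For $k=m^d$, let $\psi_1,\dots,\psi_k$ be the translates of $\psi(m\,\cdot)$ to the $k$ cubes. Given centered functions $\varphi_i(X)$ with $|\varphi_i|\le2$, set
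$$p(s\mid x)=1+a\sum_{i=1}^k\varphi_i(x)\psi_i(s),\qquad0<a\le a_0k^{-b}.\tag{A.3}$$
Also let $\mathbb P^{(i)}$ be the law with the same $\mathbb P_X$ and with conditional density $1+a\varphi_i(x)\psi(16s)$. For a small constant $a_0\le1$, all these laws belong to $\mathcal P$, and $S$ is uniform under each of them.

**Lemma 11.** *Under (A.3), let $Z$ be a representation, and put $M_i=\mathbb E[\varphi_i(X)\mid Z]$ and $M=(M_i)_{i\le k}$.*

*(a) If $\mathrm{WGDP}(Z;S)\le\delta$, then $\mathbb E|M|\le C\delta k/a$.*

*(b) If a $\delta$-sound averaged certificate accepts $Z$, then $\mathbb E|M_i|\le C\delta/a$ for at least $15k/16$ indices $i$.*

*Proof.* We have $\mathbb P_{Z\mid S=s}=(1+a\sum_iM_i\psi_i(s))\mathbb P_Z$. Put $c_\psi=\int|\psi|$.

(a) Bounding a maximum over signs from below by the average gives
$$\mathrm{WGDP}=\frac{ac_\psi}k\sup_f\sum_i|\mathbb E[fM_i]|=\frac{ac_\psi}k\max_\sigma\mathbb E|\langle\sigma,M\rangle|\ge\frac{ac_\psi}{\sqrt2\,k}\mathbb E|M|.$$

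(b) Define
$$D_i=\int_{[0,1]^d}D\big((1+a\psi(s)M_i)\mathbb P_Z,\ \mathbb P_Z\big)\,ds.$$
Acceptance means that $\frac1k\sum_iD_i\le t$. Hence $D_i\le16t$ for at least $15k/16$ indices. Fix such an $i$, and run the same encoder under $\mathbb P^{(i)}$. Neither $\mathbb P_Z$ nor $M_i$ changes, and the certificate takes the value $16^{-d}D_i\le t$. By soundness, every head $f$ satisfies
$$\Delta\mathrm{GDP}(f)=16^{-d}ac_\psi|\mathbb E[fM_i]|\le\delta\quad\text{under }\mathbb P^{(i)}.$$
Take $f=\operatorname{sign}M_i$. ∎

### A.2 Proof for Proposition 1

Let $\Lambda=\mathbb P_{Z,S}-\mathbb P_Z\otimes\mathbb P_S$. Then
$$\mathrm{EIPM}_{\mathcal V_\kappa}=\mathbb E\big|\mathbb E[\Phi(Z)\mid S]-\mathbb E\Phi(Z)\big|=\sup_{|\Gamma|\le1}\int\langle\Phi(z),\Gamma(s)\rangle\,d\Lambda.$$
The supremum over scalar $\Phi$ is WGDP, which gives the first inequality.

Grothendieck's inequality states that, for vectors $x_i,y_j$ of norm at most one,
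$$\sum_{i,j}a_{ij}\langle x_i,y_j\rangle\le1.79\max_{\sigma_i,\sigma'_j\in\{\pm1\}}\sum_{i,j}a_{ij}\sigma_i\sigma'_j$$
(see [18]). This gives the second inequality for simple $\Phi$ and $\Gamma$. Uniform approximation gives it in general. ∎

### A.3 Proof for Theorem 2

We use the usual description of a channel by its posteriors. It suffices to construct a random probability measure $q$ with $\mathbb Eq=P$. Indeed, set $Z=q$, draw $X$ from $q$, and take the conditional law of $Z$ given $X$ as the encoder. Then $\mathbb E[\varphi(X)\mid Z]=q(\varphi)$.

In Steps 1–3 the input space is finite and $P$ has full support. We may assume that there are at least two points.

**Step 1: construction for one quadratic form.** Fix a positive semidefinite operator $\Sigma$ of trace one on the centered functions in $L^2(P)$. Let $s_1\ge s_2\ge\cdots$ be its eigenvalues, with orthonormal eigenvectors $\varphi_j$. Put $V'=V+\operatorname{span}\{\varphi_j:j\le K\}$.

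Apply Lemma 8 to $V'$ with parameter $2K$, and take two independent copies $\mu,\mu'$. Write
$$\nu=\mu+\mu'=\sum_{i\le n}w_i\delta_{x_i},\qquad n\le CK.$$
Conditioning on $\nu$ will mean conditioning on this whole list. Draw independent $y_1,\dots,y_n$ with density $2\sin^2(\pi y)$ on $[0,1]$, and put $\nu_y=\sum_iy_iw_i\delta_{x_i}$.

By Lemma 8(c), $|\nu_y(v)|\le18P|v|$ on $V'$. The Hahn–Banach theorem gives a function $a$ with $|a|\le18$ and $P(av)=\nu_y(v)$ for all $v\in V'$. Choose the one of least $L^2(P)$ norm, which is a measurable choice. Define
$$\bar a=\mathbb E\big[a\ \big|\ \nu,\ \nu_y|_V\big],\qquad\xi=\nu_y-\bar aP,\qquad q=P+\frac{\xi-\mathbb E\xi}{40}.$$
Here $\nu_y|_V$ is the restriction of the functional $\nu_y$ to the smaller space $V$.

For $v\in V$ we have $P(\bar av)=\nu_y(v)$, and so $\xi(v)=0$. Also $\mathbb E\nu_y=\bar tP$, which gives $\xi-\mathbb E\xi\ge-(18+4+18)P$. Since $V$ contains the constants, $q$ is a probability measure. It has mean $P$ and satisfies property 1.

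**Step 2: property 3.** Put $d_P=\inf_{v\in V}P|\eta-v|$ and $d_\nu=\inf_{v\in V}\nu|\eta-v|$. We first show that
$$\mathbb E\,d_\nu\ge d_P/18.\tag{A.4}$$
Fix an outcome of $\mu$ in the event of Lemma 8(d), and let $v_0$ minimize $\mu|\eta-v|$ over $V$. For every $v\in V$,
$$\mu'|v-v_0|\le9P|v-v_0|\le9\mu|v-v_0|\le18\mu|\eta-v|.$$
Hence $\mu'|\eta-v_0|\le18\nu|\eta-v|$ for all $v\in V$, that is, $\mu'|\eta-v_0|\le18d_\nu$. The mean of the left side over $\mu'$ is $\bar tP|\eta-v_0|\ge2d_P$. The event has probability at least $1/2$, so (A.4) follows.

Now condition on $\nu$. Linear programming duality gives $z\in[-1,1]^n$ with
$$\sum_iz_iw_iv(x_i)=0\ \ (v\in V),\qquad\sum_iz_iw_i\eta(x_i)=d_\nu.$$
Write $\bar a$ as an everywhere defined Borel function of $\nu_y|_V$. Then $R(y)=\xi(\eta)-\mathbb E\xi(\eta)$, with the expectation unconditional, is defined for all $y\in\mathbb R^n$. Moving $y$ along $z$ does not change $\nu_y|_V$, so
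$$R(y+hz)=R(y)+hd_\nu.$$

Let $F$ be the square root of the density of $y$, extended by zero. It is Lipschitz, and its partial derivatives are orthogonal in $L^2(\mathbb R^n)$, each with norm $\pi$. Take $h=1/(2\pi\sqrt n)$. The total variation distance between $y$ and $y+hz$ is then at most
$$\|F-F(\cdot-hz)\|_{L^2(\mathbb R^n)}\le h\pi|z|\le\tfrac12.$$
Let $B=\{|R|<hd_\nu/2\}$. The events $\{y\in B\}$ and $\{y+hz\in B\}$ are disjoint, and their probabilities differ by at most $1/2$. Thus $\mathbb P(y\in B\mid\nu)\le3/4$, and $\mathbb E[|R|\mid\nu]\ge hd_\nu/8$. By (A.4),
$$\mathbb E|q(\eta)-P(\eta)|=\frac{\mathbb E|R|}{40}\ge\frac{c\,d_P}{\sqrt K},$$
where $c$ does not depend on $\Sigma$.

**Step 3: property 2.** Given $\nu$, the variable $\nu_y(\varphi_j)$ has mean $\nu(\varphi_j)/2$ and variance at most $\frac14\sum_iw_i^2\varphi_j(x_i)^2$. By Lemma 8(b), $\mathbb E\,\nu_y(\varphi_j)^2\le1/K$ for every $j$.

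For $j\le K$, the variable $P(\bar a\varphi_j)$ is a conditional expectation of $\nu_y(\varphi_j)$, so it obeys the same bound. For $j>K$ we have $s_j\le1/K$, and Bessel's inequality gives $\sum_jP(\bar a\varphi_j)^2\le18^2$. Therefore
$$\sum_js_j\,\mathbb E\,q(\varphi_j)^2\le\sum_js_j\,\mathbb E\,\xi(\varphi_j)^2\le\frac{2+2+2\cdot18^2}K.\tag{A.5}$$

Consider the laws of $q$ that have mean $P$ and satisfy properties 1 and 3, with the constant from Step 2. They form a convex, weakly compact set. On this set, the covariance operator $\mathsf C$, defined by $\langle\mathsf C\varphi,\varphi\rangle_{L^2(P)}=\mathbb E\,q(\varphi)^2$ for centered $\varphi$, is affine and continuous. By (A.5), each $\Sigma$ admits a law with $\operatorname{tr}(\Sigma\mathsf C)\le C/K$. The minimax theorem gives one law that works for all $\Sigma$. Taking $\Sigma$ of rank one yields property 2.

**Step 4: general input spaces.** Regard $P$ as a measure on $[0,1]$. Let $E_m$ be conditional expectation on the dyadic partition of level $m$. Apply the finite case to the cells of positive mass and to the space $E_mV$. Spread the mass of each cell according to $P$, and call the resulting random measure $q_m$.

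Then $\mathbb Eq_m=P$ and $q_m(\varphi)=q_m(E_m\varphi)$, so $q_m$ has properties 1 and 2. It has property 3 with $\inf_{v\in V}P|E_m(\eta-v)|$ in place of $d_P$. This quantity tends to $d_P$, because $E_m\eta\to\eta$ in $L^1(P)$ and $E_mv\to v$ uniformly on the unit ball of the finite-dimensional space $V$.

The probability measures on $[0,1]$ form a compact metrizable space. So a subsequence of $q_m$ converges in law to some $q$ with mean $P$. For $r\in\{1,2\}$, every random probability measure with mean $P$ satisfies
$$\mathbb E|q(\varphi-\varphi')|^r\le P|\varphi-\varphi'|^r.$$
Approximating $\varphi\in L^r(P)$ by continuous $\varphi'$ shows that $\mathbb E|q_m(\varphi)-P(\varphi)|^r\to\mathbb E|q(\varphi)-P(\varphi)|^r$ along the subsequence. All three properties therefore pass to $q$. ∎

### A.4 Proof for Theorem 3

Let $e_1,\dots,e_r$ be an orthonormal basis of the subspace. We add auxiliary points that carry the slack. On $\Omega=\mathcal X\sqcup\{\pm1\}^r$, let $P$ be the equal mixture of $\mathbb P_X$ and the uniform law on the cube. Define
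$$v_j(x)=\langle\tilde u(x),e_j\rangle\ \text{ on }\mathcal X,\qquad v_j(\sigma)=\tau\sigma_j\ \text{ on the cube}.$$
Let $V$ be spanned by the $v_j$ and the indicators of the two parts, so that $\dim V\le K+2$. Let $q$ be the random posterior from Theorem 2. Since $q(\mathcal X)=1/2$, the measure $q'=2q|_{\mathcal X}$ is a random probability measure with mean $\mathbb P_X$. We use the encoder whose posterior is $q'$.

**Fairness.** Functions defined on one part of $\Omega$ are extended by zero. Since $q(v_j)=0$ for each $j$,
$$\mathbb E[w(S)\mid Z]-\mathbb Ew(S)=q'(\langle u,w\rangle)=2q(\langle u-\tilde u,w\rangle)-2\tau\,q\Big(\sum_j\langle w,e_j\rangle\sigma_j\Big).$$
Both integrands on the right are centered. Applying property 2 to each gives (2).

**Utility.** Put $z=(\mathbb E[g(X)v_j(X)])_{j\le r}$, so that $|z|\le\tau$. The convex set $\{\mathbb E[g'(\sigma)\sigma]:|g'|\le\sqrt2\}$ has support function $\sqrt2\,\mathbb E|\langle\lambda,\sigma\rangle|\ge|\lambda|$, and so it contains the unit ball. Choose $g'$ with $|g'|\le\sqrt2$ and $\tau\mathbb E[g'(\sigma)\sigma]=-z$. Replacing $g'$ by its odd part, we may assume that it is centered.

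Let $F$ equal $g-\mathbb Eg$ on $\mathcal X$ and $g'$ on the cube. Then $|F|\le2$, and $P(Fv)=0$ for all $v\in V$. For $\eta(x)=\mathbb E[Y\mid X=x]$,
$$\inf_{v\in V}P|\eta-v|\ge\tfrac12P(F\eta)=\tfrac14\operatorname{Cov}(g(X),Y).$$
Since $\mathrm{Adv}(Z;Y)=2\mathbb E|q(\eta)-P(\eta)|$, property 3 gives (3). ∎

### A.5 Proof for Theorem 4

**Lower bounds.** Let $K\ge1$ be real. Apply Theorem 3 with rank $\lfloor K\rfloor$, with $\tilde u=u_{\lfloor K\rfloor}$ and $\tau=CK^{-b-1/2}$, and attenuate by $\theta$. By (3), (4) and Lemma 9(a,b), whenever $\varepsilon\le K^{-b-1}$,
$$\mathrm{HGR}\le C\theta K^{-b-1},\qquad\sqrt{\chi^2}\le C\theta K^{-b-1/2},\qquad\rho_\varepsilon(Z)\ge c\,\theta K^{-1/2}.$$

For part 1, take $K=\max\{\delta,\varepsilon\}^{-1/(b+1)}$ and $\theta=c\delta K^{b+1}\le1$. Then $\mathrm{HGR}\le\delta$ and $\rho_\varepsilon(Z)\ge c\delta K^{b+1/2}$.

For part 2, take $K=\min\{\delta^{-2/(2b+1)},\varepsilon^{-1/(b+1)}\}$ and $\theta=c\delta K^{b+1/2}\le1$. Then $\chi^2\le\delta^2/2$ and $\rho_\varepsilon(Z)\ge c\delta K^b$.

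By (1), these are the claimed lower bounds.

**Upper bounds.** Call it *case (a)* when $\mathrm{WGDP}(Z;S)\le\delta$, and *case (b)* when a $\delta$-sound averaged certificate accepts $Z$. We use two laws of the form (A.3).

*First law.* Let $X$ be uniform on $\{\pm1\}^k$, and put $\varphi_i(X)=Y_i=X_i$. The predictor $X_i$ has gap at most $a/k$. Hence $\mathrm{Adv}_\varepsilon(Y_i)=1$ if $a/k\le\varepsilon$. Also $\mathrm{Adv}(Z;Y_i)=\mathbb E|M_i|$. Lemma 11 and the inequality $\sum_i|M_i|\le\sqrt k\,|M|$ give
$$\min_i\mathrm{Adv}(Z;Y_i)\le\begin{cases}C\delta\sqrt k/a&\text{in case (a)},\\ C\delta/a&\text{in case (b)}.\end{cases}\tag{A.6}$$
For $\varepsilon>0$, let $k$ be the smallest $d$-th power that is at least $\varepsilon^{-1/(b+1)}$, and take $a=a_0k^{-b}$. Then (A.6) gives the second entry of each minimum.

*Second law.* Let $k\ge C_0$, $n=\lfloor k/C_0\rfloor$ and $a=a_0k^{-b}$. Let $X=(J,B)$ be uniform on $[n]\times\{\pm1\}$. With the vectors of Lemma 10, put
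$$\varphi_i(X)=A_{iJ}-\frac1n\sum_jA_{ij}.$$
For $\sigma\in\{\pm1\}^n$, the task $Y_\sigma=\sigma_JB$ is a balanced function of $X$ and is independent of $S$. So $\mathrm{Adv}_\varepsilon(Y_\sigma)=1$ for every $\varepsilon\ge0$.

Put $\pi_j=\mathbb P(J=j\mid Z)$ and $x=\pi-(1/n,\dots,1/n)$, so that $M_i=\langle A_i,x\rangle$. We have $\mathbb E[Y_\sigma\mid Z]=\sum_j\sigma_j\gamma_j$, where $\gamma_j=\mathbb E[B\,\mathbf 1\{J=j\}\mid Z]$ satisfies $|\gamma_j|\le\pi_j$. Averaging over $\sigma$ gives
$$\rho_\varepsilon(Z)\le\mathbb E|\pi|\le n^{-1/2}+\mathbb E|x|.$$

In case (a), Lemma 10 gives $|M|\ge\sqrt{k/32}\,|x|$. By Lemma 11(a), $\mathbb E|x|\le C\delta k^{b+1/2}$. Taking $k\asymp\delta^{-1/(b+1)}$ yields $\rho_\varepsilon(Z)\le C\delta^{1/(2b+2)}$.

In case (b), let $I$ be the set of indices from Lemma 11(b). For each value of $x$, at least $k/16$ indices in $I$ satisfy $|M_i|\ge|x|/2$. Hence $\sum_{i\in I}|M_i|\ge k|x|/32$, and $\mathbb E|x|\le C\delta k^b$. Taking $k\asymp\delta^{-2/(2b+1)}$ yields $\rho_\varepsilon(Z)\le C\delta^{1/(2b+1)}$. ∎

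### A.6 Proof for Theorem 5

**Lower bounds.** The terms involving $K_\delta$ follow from Theorem 4. For the others, choose $\delta$-fair predictors $g_t$ with $\operatorname{Cov}(g_t,Y_t)\ge\frac12\mathrm{Adv}_\delta(Y_t)$, for $t\in[T]$.

First, release a uniform index $t$ together with a sign of conditional mean $g_t(X)$. This representation has $\mathrm{EIPM}=\frac1T\sum_t\Delta\mathrm{GDP}(g_t)\le\delta$. The head that outputs the sign when the index is $t$, and zero otherwise, shows that the retention is at least $1/(2T)$.

Second, put $\lambda=\sqrt{2\log(8T/\delta)}\ge2$ and $\theta=1/(\lambda\sqrt T)$. For $\sigma\in\{\pm1\}^T$, let $\zeta(\sigma,x)=\theta\sum_t\sigma_tg_t(x)$, and let $\bar\zeta$ be its truncation to $[-1,1]$. Since $\bar\zeta$ is odd in $\sigma$, the formula
$$\mathbb P(Z=\sigma\mid X=x)=2^{-T}\big(1+\bar\zeta(\sigma,x)\big)$$
defines an encoder. By Hoeffding's inequality,
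$$\mathbb E_\sigma|\zeta-\bar\zeta|\le2\int_1^\infty e^{-\lambda^2z^2/2}\,dz\le2\lambda^{-2}e^{-\lambda^2/2}\le\theta\delta/4.$$
For a head $f$, put $\hat f_t=\mathbb E_\sigma[f(\sigma)\sigma_t]$. Then
$$\mathbb E[f(Z)\mid X=x]=\mathbb E_\sigma f+\theta\sum_t\hat f_tg_t(x)+R_f(x),\qquad|R_f|\le\theta\delta/4.$$
As $\sum_t|\hat f_t|\le\sqrt T$, the gap of $f$ is at most $\delta/\lambda+\theta\delta/4\le\delta$.

The predictors $\pm4R_f/\theta$ are bounded by $\delta$, and hence are $\delta$-fair. So $|\operatorname{Cov}(R_f,Y_t)|\le\frac\theta4\mathrm{Adv}_\delta(Y_t)$. The head $f(\sigma)=\sigma_t$ therefore has covariance at least $\frac\theta4\mathrm{Adv}_\delta(Y_t)$ with $Y_t$.

**Upper bounds.** Use the first law of Section A.5, with $k$ the largest $d$-th power not exceeding $\min\{T,K_\delta\}$ and with $a=a_0\delta k$. Then $a\le a_0k^{-b}$ and $a/k\le\delta$. Repeat a task if $k<T$. By (A.6), the retention is at most $C/\sqrt k$ in case (a) and at most $C/k$ in case (b).

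For the remaining bound, take $1\le n\le T$, and let $X$ be uniform on $\{\pm1\}^n$. Let $k$ be the smallest $d$-th power that is at least $2^n$, and let $a=a_0k^{-b}$. In (A.3), let the $\varphi_i$ list the monomials $\prod_{t\in A}X_t$ with $|A|\ge2$, padded with zeros. By orthogonality, the tasks $Y_t=X_t$ are themselves exactly fair predictors.

Put $\gamma_t=\mathbb E[X_t\mid Z]$. The posterior density of $X$ with respect to the uniform law is
$$1+\sum_t\gamma_tx_t+\sum_iM_i\varphi_i(x).$$
It is nonnegative at a point $x$ with $\gamma_tx_t=-|\gamma_t|$ for all $t$. Hence $\sum_t|\gamma_t|\le1+\sqrt k\,|M|$. By Lemma 11(a),
$$\sum_{t\le n}\mathrm{Adv}(Z;Y_t)\le1+C\delta k^{b+3/2}.$$
The right side is bounded by a constant for a suitable $n\asymp\min\{T,\log(2/\delta)\}$. The retention is then at most $C/n$.

**The threshold.** If $T=O(\log(1/\delta))$, both retentions have order $1/T$. In general, their ratio is at most $C\sqrt{\log(2/\delta)/T}$ when $T\le K_\delta$, and at most $CK_\delta^{-1/2}$ otherwise. So it tends to zero along any sequence on which $\delta\to0$ and $T/\log(1/\delta)\to\infty$. ∎

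### A.7 Proof for Theorem 6

For part 1, Lemma 9(c) with $K=\lceil\delta^{-2/(2b+1)}\rceil$ gives $\mathrm{EIPM}(Z;S)\le C\delta^{2b/(2b+1)}$. Attenuate the encoder by $\theta=c\delta^{1/(2b+1)}$.

For part 2, use the first law of Section A.5, with $k$ the smallest $d$-th power that is at least $\delta^{-2/(2b+1)}$ and with $a=a_0k^{-b}$. Here $u(X)=a\sum_iX_i\psi_i$, and the $\psi_i$ are orthogonal with norm at most $k^{-1/2}$. Hence
$$\mathrm{HGR}(X;S)=\lambda_1\le a/\sqrt k\le\delta.$$
The best accuracy for $Y_i=X_i$ from $Z$ is $\frac12+\frac12\mathbb E|M_i|$. By Lemma 11(b), $\mathbb E|M_i|\le C\delta k^b\le C\delta^{1/(2b+1)}$ for at least $15k/16$ indices. ∎
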